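\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{xspace}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\BO}{\mathbb{O}}
\newcommand{\BT}{\mathbb{T}}
\newcommand{\MS}{\mathcal{S}}
\newcommand{\MA}{\mathcal{A}}
\newcommand{\MO}{\mathcal{O}}
\newcommand{\MZ}{\mathcal{Z}}
\newcommand{\MU}{\mathcal{U}}
\newcommand{\MF}{\mathcal{F}}
\newcommand{\ME}{\mathcal{E}}
\newcommand{\MP}{\mathcal{P}}
\newcommand{\pr}{\mathsf{p}}
\newcommand{\bc}{\mathbf{c}}
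\newcommand{\one}{\mathbf{1}}
\newcommand{\ep}{\epsilon}
\newcommand{\wh}{\widehat}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tn}[1]{\|#1\|_{\mathrm{tab}}}
\DeclareMathOperator{\sv}{sv}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\poly}{poly}
\newcommand{\mainalg}{\texttt{OVaL}\xspace}
\newcommand{\Est}{\texttt{Estimate}\xspace}
\newcommand{\Imp}{\texttt{Improve}\xspace}
\newcommand{\LB}{\texttt{LearnBlock}\xspace}
\newcommand{\Plan}{\texttt{OptimisticPlan}\xspace}

\title{Learning Observable POMDPs\\ with Polynomially Many Samples, in Optimal Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A partially observable Markov decision process (POMDP) is $\gamma$-observable if its observation channels preserve at least a $\gamma$ fraction of the $\ell_1$ distance between any two state distributions. Golowich, Moitra and Rohatgi showed that when all problem parameters are at most $n$, a near-optimal policy for such a model can be learned with $n^{O(\log n/\gamma^4)}$ samples and time. They asked whether a quasipolynomial-time algorithm can make do with polynomially many samples. We give an algorithm that uses $\poly(n)$ episodes and runs in time $n^{O(\log n/\gamma)}$, with no oracles. The exponent matches their lower bound under the Exponential Time Hypothesis up to a constant factor. It is new even for planning in a known model, where the best previous time was $n^{O(\log n/\gamma^2)}$. The proof has two ingredients. First, a product of $O(\log n/\gamma)$ filtering operators has approximate rank $O(1/\gamma)$. Second, optimistic exploration can be carried out by linear programs over value vectors.
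\end{abstract}

\section{Introduction}

In a partially observable Markov decision process (POMDP), an agent controls a hidden Markov chain and sees only a noisy signal of its state. Without further assumptions, the model is intractable in two ways. Finding a good policy by interacting with an unknown POMDP (\emph{learning}) can take exponentially many episodes \cite{KAL16,JKKL20}. Finding an optimal policy for a known POMDP (\emph{planning}) is PSPACE-hard \cite{PT87}. The hard instances have uninformative observations, which the following condition rules out. We write $\BO_h$ for the matrix whose column $s$ is the law of the observation emitted by state $s$ at step $h$.

\begin{assumption}[$\gamma$-observability \cite{EKM07,GMR22a}]\label{ass:obs}
Every step $h$ and every pair of state distributions $b,b'$ satisfy $\|\BO_hb-\BO_hb'\|_1\ge\gamma\|b-b'\|_1$.
\end{assumption}

To compare results, let $n$ bound the numbers of states, actions and observations, the horizon, the inverse accuracy, and $1/\gamma$. Under Assumption~\ref{ass:obs}, $\poly(n)$ episodes suffice if computation is free \cite{JKKL20,LCSJ22}. Golowich, Moitra and Rohatgi \cite{GMR22b} gave the first learner that needs no intractable oracle. Its time \emph{and} sample complexity are
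\[
n^{O(\min\{\log n/\gamma^4,\ \log^2n/\gamma^2\})}.
\]
This left two gaps. The first is statistical: \cite{GMR22b} asks whether quasipolynomial time is compatible with polynomially many samples. Cai, Liu, Oikonomou and Zhang \cite{CLOZ24} achieved both, but only when the hidden states are shown to the learner during training. The second gap is computational. The Exponential Time Hypothesis (ETH) excludes planning in time $n^{o(\log n/\gamma)}$ \cite{GMR22a}, while the fastest known planner, due to Dobson, Jog and Shiu \cite{DJS26}, takes time $n^{O(\log n/\gamma^2)}$. There is a reason to suspect that $\gamma^{-2}$ is the truth, since the Bayes filter can need order $\gamma^{-2}$ steps to forget its initialization \cite{GMR22a}. \emph{What is the right exponent, and can it be attained with polynomially many samples?}

\paragraph{Overview of results.}
We close both gaps with one algorithm, \mainalg (Algorithm~\ref{alg:main}). It learns a near-optimal policy from $\poly(n)$ episodes in time $n^{O(\log n/\gamma)}$; see Theorem~\ref{thm:main}. With other parameter settings, it also learns \emph{weakly revealing} POMDPs with a constant revealing parameter from polynomially many episodes in quasipolynomial time (Theorem~\ref{thm:ext}).

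To get below $\gamma^{-2}$ we do not wait for the filter to forget. Forgetting means that the product of the filtering operators over a window is close to rank one. We show that this product approaches rank less than $k$ at rate $\min\{\gamma^2k,\gamma\}$, up to a constant (Theorem~\ref{thm:rank}). After only $O(\log n/\gamma)$ steps, therefore, the past acts on the future through $O(1/\gamma)$ real numbers, and we can afford to discretize them. The case $k=2$ shows that the filter itself forgets at the optimal rate $\gamma^2$ (Corollary~\ref{cor:belief}).

To use few samples we must estimate one-step operators, and not the frequency of each window. But products of estimated operators may be unstable in directions that have not been explored. Earlier optimistic algorithms avoid this by searching over genuine POMDPs, a nonconvex set. We search over bounded \emph{value vectors} that satisfy the Bellman equation on the data. For randomized policies this is a linear program, and the low rank keeps its size quasipolynomial. Running the resulting policy either confirms its value or improves a barycentric spanner, and the latter can happen only polynomially often.

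\section{Preliminaries}

We write $e_i$ for a standard basis vector, $\one$ for the all-ones vector, and $\sv_k(M)$ for the $k$th largest singular value of $M$, which is zero if $M$ has rank less than $k$. The notation $\lesssim$ hides a universal constant.

\subsection{Background on POMDPs}

We use the model of \cite{GMR22b}. A POMDP $\MP$ has horizon $H$ and sets $\MS,\MA,\MO$ of states, actions and observations, of sizes $S,A,O$. An episode starts from $s_1\sim b_1$. For $h=1,\dots,H-1$ the agent picks $a_h$, the state moves to $s_{h+1}\sim\BT_h(\cdot|s_h,a_h)$, and the agent sees $o_{h+1}\sim\BO_{h+1}(\cdot|s_{h+1})$ together with a reward $R_{h+1}(o_{h+1})\in[0,1]$. The matrices $\BT_h(a)\in\R^{S\times S}$ and $\BO_h\in\R^{O\times S}$ are column-stochastic. The learner knows $H,\MA,\MO,\gamma$, and does not know $b_1,\BT,\BO,R$.

Throughout, $\MP$ is $\gamma$-observable with $\gamma\in(0,1]$, which forces $S\le O$ (Lemma~\ref{lem:inv}), and $H,A,O\ge2$. For running times, we assume that rewards are rationals of polynomial bit length and that we can sample from explicitly given rational distributions.

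It is convenient to have an observation at every step $h\ge1$. Fix an injection $\iota:\MS\to\MO$ and a state $s^\circ$, and put $o^\circ=\iota(s^\circ)$. Replace each column of $\BT_1(a)$ by $\BT_1(a)b_1$, and then start the process at $s^\circ$. For $h\ge H$, let every transition lead to $s^\circ$. At step $1$ and at steps after $H$, let state $s$ emit $\iota(s)$ with reward $0$. The added channels are $1$-observable. They always output $o^\circ$, so the learner can simulate them, and no policy changes its value. We work with this padded model from now on.

Two other conditions on the channels will appear. We call $\MP$ \emph{$\mu$-revealing} if $\sv_S(\BO_h)\ge\mu$ for all $h$; this is the weakly revealing condition of \cite{JKKL20,LCSJ22}. Comparing norms shows that it implies observability with $\gamma=\mu/\sqrt O$. We call $\MP$ \emph{$\rho$-decodable} \cite{DJS26} if for each $h$ there is a channel $\mathbb D$ from $\MO$ to $\MS$ with $\sum_o\mathbb D(s|o)\BO_h(o|s)\ge\rho$ for all $s$. Necessarily $\mu,\rho\le1$, and the added channels satisfy both conditions with parameter $1$.

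\subsection{Policies, plans, value functions}

A \emph{policy} picks each action from the history and its own internal randomness. Its value $V^\pi$ is the expected total reward. The optimal value $V^\star$ is attained by a deterministic policy.

A \emph{word} of length $\ell$ is an element of $\MZ_\ell=(\MO\times\MA)^\ell$. Let $D_h(o)=\diag(\BO_h(o|\cdot))$, so that $\sum_oD_h(o)=I$. The \emph{filtering operator} of a word $w=(o_h,a_h,\dots,o_{h+\ell-1},a_{h+\ell-1})$ read from step $h$ is
\[
M_h(w)=\BT_{h+\ell-1}(a_{h+\ell-1})D_{h+\ell-1}(o_{h+\ell-1})\cdots\BT_h(a_h)D_h(o_h).
\]

We describe behavior over $\ell$ steps in sequence form \cite{KMvS96}. A \emph{plan} of length $\ell$ is a nonnegative function $\sigma$ on words of length at most $\ell$ such that
\[
\sigma(\emptyset)=1,\qquad\sum_{a}\sigma(woa)=\sigma(w)\quad\text{for all }|w|<\ell\text{ and }o\in\MO.
\]
The plans of length $\ell$ form a polytope $\Sigma_\ell$. To play $\sigma$, choose $a$ after $wo$ with probability $\sigma(woa)/\sigma(w)$. If $s_h\sim b$ and $\sigma$ is played from step $h$, then $\sigma(w)(M_h(w)b)(s)$ is the probability that $w$ occurs and the next state is $s$. For all $x\in\R^S$ and $|w|+i\le\ell$,
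\begin{equation}\label{eq:nonexp}
\sum_{w'\in\MZ_i}\sigma(ww')\,\|M_{h+|w|}(w')x\|_1\le\sigma(w)\|x\|_1 .
\end{equation}
This follows by induction on $i$, since stochastic matrices do not increase $\ell_1$ norms and $\sum_o\|D_h(o)x\|_1=\|x\|_1$.

\subsection{Probes and tables}

A \emph{probe} $\pr$ at step $h$ is a policy for choosing $a_1,\dots,a_{h-1}$, together with a rule that accepts or rejects the episode before $o_h$ is seen. Its \emph{state vector} is
\[
\nu^\pr(s)=\Pr(\pr\text{ accepts and }s_h=s).
\]
We extend probes in two ways. Let $\pi$ be a policy that starts at step $h$, and let $h'\ge h$. The probe $\pr\circ_{h'}\pi$ at step $h'$ runs $\pr$, follows $\pi$ at steps $h,\dots,h'-1$, and accepts if $\pr$ did. The probe $\pr\cdot(o,a)$ at step $h+1$ runs $\pr$, plays $a_h=a$, and accepts if $\pr$ did and $o_h=o$. Its state vector is $\BT_h(a)D_h(o)\nu^\pr$.

A \emph{table} of length $\ell$ is a map $y:\MZ_\ell\to\R^O$. We measure tables by the norm
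\[
\tn{y}=\max_{\sigma\in\Sigma_\ell}\sum_{z\in\MZ_\ell}\sigma(z)\|y(z)\|_1.
\]
The \emph{true table} of $\pr$ of length $\ell$ is $y^\pr(z)=\BO_{h+\ell}M_h(z)\nu^\pr$. By \eqref{eq:nonexp}, $\tn{y^\pr}\le1$.

\section{Main result: polynomially many samples and the optimal exponent}

Our main theorem concerns \mainalg (\textbf{O}ptimistic \textbf{Va}lue vectors by \textbf{L}inear programming), with the parameters of Section~\ref{sec:params}.

\begin{theorem}\label{thm:main}
There is a universal constant $C$ such that the following holds for all $\alpha,\beta\in(0,1/2]$ and every $\gamma$-observable POMDP. With probability at least $1-\beta$, \mainalg returns a policy $\wh\pi$ with $V^{\wh\pi}\ge V^\star-\alpha$. It uses
\[
\widetilde O\!\left(\frac{AH^8O^{20}}{\alpha^2\gamma^{12}}\right)\log\frac1\beta\quad\text{episodes}
\qquad\text{and}\qquad
(OA)^{C\log(HO/\alpha)/\gamma}\,\log\frac1\beta\quad\text{time},
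\]
where $\widetilde O$ hides powers of $\log(AHO/(\alpha\gamma))$.
\end{theorem}

By \cite[Theorem 6.4]{GMR22a}, ETH excludes any algorithm that finds $\alpha$-suboptimal policies for known $\gamma$-observable POMDPs in time $(SAHO)^{o(\log(SAHO/\alpha)/\gamma)}$. A learner can be run on a simulation of a known model. So Theorem~\ref{thm:main} also gives a randomized planner, and under randomized ETH its exponent is optimal up to the constant $C$, in the sense of that lower bound. We have not tried to minimize the degree of the sample bound, which is larger than those of the computationally unbounded algorithms.

The running time can be quasipolynomial even when $\gamma$ is polynomially small.

\begin{theorem}\label{thm:ext}
Suppose the learner is also given $\mu$ or $\rho$ as below. Then \mainalg has the accuracy and sample guarantees of Theorem~\ref{thm:main}, with the following running times.
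\begin{enumerate}
\item If $\MP$ is $\mu$-revealing, and we take $\gamma=\mu/\sqrt O$, the time is
\[
(OA)^{C\log(HO/(\alpha\mu))/\mu}\,\big(HO/(\alpha\mu)\big)^{C/\mu^2}\log(1/\beta).
\]
\item If $\MP$ is $\gamma$-observable and $\rho$-decodable, the time is $(OA)^{C\log(HO/(\alpha\gamma))/\rho}\log(1/\beta)$.
\end{enumerate}
\end{theorem}

For constant $\mu$ or $\rho$, quasipolynomial-time \emph{planning} was obtained in \cite{DJS26}. We know of no earlier quasipolynomial-time learner in either setting of Theorem~\ref{thm:ext}.

\section{Algorithm description}

We cut the horizon into $B=\lceil H/L\rceil$ blocks of length $L$. Block $t$ starts at step $h_t=(t-1)L+1$. Besides $L$, the algorithm uses a rank $k$, tolerances $\ep'<\ep<\eta$, a norm bound $\Lambda$ and a sample size $N$.

\subsection{Rank contraction}

The following theorem determines how long a block has to be.

\begin{theorem}[Rank contraction]\label{thm:rank}
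Let $k\ge2$ be an integer, and suppose that one of the following holds:
\begin{enumerate}
\item[(a)] $\MP$ is $\gamma$-observable and $0<\tau\le\dfrac{\gamma^2k}{10(1+\gamma k)}$;
\item[(b)] $\MP$ is $\mu$-revealing, $k\ge4/\mu^2$ and $\tau=\mu/20$;
\item[(c)] $\MP$ is $\rho$-decodable, $k\ge2/\rho$ and $\tau=\rho/20$.
\end{enumerate}
Then for all $h,L\ge1$ and every plan $\sigma\in\Sigma_L$,
\[
\sum_{z\in\MZ_L}\sigma(z)\,\sv_k(M_h(z))\le2S\,e^{-\tau L}.
\]
\end{theorem}

In case (a), any $k\ge\max\{2,1/\gamma\}$ allows $\tau=\gamma/20$.

\subsection{Exploration via frames}

All interaction with $\MP$ goes through one routine. Given a probe $\pr$ at step $h$, $\Est(\pr)$ runs it for $N$ fresh episodes. For each $o$, it returns the fraction of these episodes in which $\pr$ accepted and $o_h=o$, rounded down to a multiple of $\ep'/(2O^2)$. The result estimates $\BO_h\nu^\pr$ and has $\ell_1$ norm at most $1$. We store what has been learned in frames.

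\begin{definition}[Frame]
A \emph{frame} at step $h$ is a list of $O$ triples $(\pr_j,\wh x_j,\wh y_j)$. Each $\pr_j$ is a probe at step $h$, each $\wh y_j$ is a table, and the $\wh x_j$ form a basis of $\R^O$ with $\|\wh x_j\|_1\le1$. An \emph{inner} frame has tables of length $1$ and tolerance $\delta=\ep'$. An \emph{outer} frame has tables of length $L$ and tolerance $\delta=\ep$. A frame is \emph{accurate} if for all $j$,
\[
\|\wh x_j-\BO_h\nu^{\pr_j}\|_1\le\delta\qquad\text{and}\qquad\tn{\wh y_j-y^{\pr_j}}\le\delta.
\]
In the \emph{initial} frame, every $\pr_j$ always rejects, $\wh x_j=\delta e_j$ and $\wh y_j=0$. This frame is accurate.
\end{definition}

The routine \Imp (Algorithm~\ref{alg:improve}) tests whether a policy reaches a direction that a frame represents poorly. If so, it exchanges one triple, using the rule of Awerbuch and Kleinberg for barycentric spanners \cite{AK08}.

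\begin{algorithm}[ht]
\caption{$\Imp(\MF,\pr,\pi)$}\label{alg:improve}
\begin{algorithmic}[1]
\Require A frame $\MF=(\pr_j,\wh x_j,\wh y_j)_j$ at step $h$, a probe $\pr$ at step $h_0\le h$, a policy $\pi$ starting at step $h_0$.
\State If $h=h_0$, the only \emph{candidate} is $\pr$. Otherwise the candidates are $(\pr\circ_{h-1}\pi)\cdot(o,a)$ for $(o,a)\in\MO\times\MA$.
\For{each candidate $\pr'$}
  \State Let $\wh x=\Est(\pr')$, and write $\wh x=\sum_j\theta_j\wh x_j$.
  \If{$|\theta_j|>2$ for some $j$}
    \State If $\MF$ is inner, let $\wh y(o,a)=\Est(\pr'\cdot(o,a))$ for all $o,a$.
    \State If $\MF$ is outer, let $\wh y=\LB(\pr')$.
    \State Replace the $j$th triple of $\MF$ by $(\pr',\wh x,\wh y)$ and \Return \textsf{changed}.
  \EndIf
\EndFor
\State \Return \textsf{unchanged}.
\end{algorithmic}
\end{algorithm}

\subsection{Learning one block}\label{sec:block}

Given a probe $\pr$ at step $h$, \LB (Algorithm~\ref{alg:block}) estimates its true table of length $L$. The table has $(OA)^L$ entries, but the routine uses only polynomially many episodes. It keeps an estimate $\wh x$ of $\BO_h\nu^\pr$ and, for each $0\le i<L$, an inner frame $(\pr_{i,j},\wh x_{i,j},\wh y_{i,j})_j$ at step $h+i$. Let $\wh X_i$ and $\wh Y_i(o,a)$ be the $O\times O$ matrices with columns $\wh x_{i,j}$ and $\wh y_{i,j}(o,a)$.

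An \emph{explanation} is a family $\bc=(c_w)_{|w|<L}$ of vectors in $\R^O$. We think of $c_w$ as expressing the situation after the word $w$ in terms of the probes of the frame at that step. An explanation makes the predictions
\[
q_\bc(\emptyset)=\wh x,\qquad q_\bc(woa)=\wh Y_{|w|}(o,a)\,c_w.
\]
Against a plan $\sigma\in\Sigma_L$, it pays
\begin{equation}\label{eq:cost}
\cost(\bc,\sigma)=\sum_{|w|<L}\sigma(w)\Big(\|q_\bc(w)-\wh X_{|w|}c_w\|_1+\ep'\|c_w\|_1\Big).
\end{equation}
Replace each term in parentheses by a variable constrained to be at least that term. The payoff becomes bilinear and nonnegative, the minimizing player ranges over a nonempty polyhedron, and the maximizing player ranges over the polytope $\Sigma_L$. By linear programming duality there is a saddle point $(\bc^\star,\sigma^\star)$, meaning that
\begin{equation}\label{eq:saddle}
\cost(\bc^\star,\sigma)\le\cost(\bc,\sigma^\star)\qquad\text{for all }\bc\text{ and }\sigma.
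\end{equation}
It can be found by solving linear programs with $\poly((OA)^L)$ variables and constraints.

The rewards are unknown, so we need one more notion. A word read from step $h$ is \emph{seen} if each of its observations has occurred, at its own step, in some episode so far. The learner knows the total reward of every seen word.

\begin{algorithm}[ht]
\caption{$\LB(\pr)$, for a probe $\pr$ at step $h$}\label{alg:block}
\begin{algorithmic}[1]
\State Let $\wh x=\Est(\pr)$. Create initial inner frames $\MF'_0,\dots,\MF'_{L-1}$ at steps $h,\dots,h+L-1$.
\Repeat
  \State Compute a saddle point $(\bc^\star,\sigma^\star)$ of \eqref{eq:cost}.
  \State Call $\Imp(\MF'_i,\pr,\sigma^\star)$ for $i=0,\dots,L-1$, stopping at the first \textsf{changed}.
\Until{all $L$ calls return \textsf{unchanged}}
\State Set $c^\star_w=0$ for every unseen word $w$.\label{line:zero}
\State \Return the table $(q_{\bc^\star}(z))_{z\in\MZ_L}$.
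\end{algorithmic}
\end{algorithm}

\subsection{The full algorithm via optimistic value vectors}

The main algorithm keeps an outer frame $\MF_t=(\pr_{t,j},\wh x_{t,j},\wh y_{t,j})_j$ at step $h_t$ for each $t\in[B]$. From these frames, \Plan (Algorithm~\ref{alg:plan}) builds a finite-state controller, working backwards in time. Its states at the start of block $t$ form a finite set $\Gamma_t\subset[-\Lambda,\Lambda]^O$ of \emph{nodes}. A node $u$ is a promise that the remaining reward has the same expectation as $u(o_{h_t})$. We put $\Gamma_{B+1}=\{0\}$.

A \emph{rule} for block $t$ is a plan $\sigma\in\Sigma_L$ together with a function $\lambda:\MZ_L\times\Gamma_{t+1}\to\R_{\ge0}$ satisfying $\sum_{u'}\lambda(z,u')=\sigma(z)$ for all $z$. We refer to the rule as $\lambda$. To execute it, play $\sigma$, and on seeing the word $z$, move to node $u'$ with probability $\lambda(z,u')/\sigma(z)$. Let $r_t(z)\in[0,L]$ be the total reward of $z$ read from step $h_t$. The Bellman residual of a promise $u$ and a rule $\lambda$ on the $j$th triple of $\MF_t$ is
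\[
\res_{t,j}(u,\lambda)=\ip{u}{\wh x_{t,j}}-\sum_{z,u'}\lambda(z,u')\,\ip{r_t(z)\one+u'}{\wh y_{t,j}(z)}.
\]
The learner can compute it, because $\wh y_{t,j}$ vanishes on unseen words (Lemma~\ref{lem:block}). The promises consistent with the data are
\begin{equation}\label{eq:U}
\MU_t=\Big\{u\in[-\Lambda,\Lambda]^O:\ \text{some rule $\lambda$ has }\max_{j}|\res_{t,j}(u,\lambda)|\le\eta\Big\}.
\end{equation}
We call such a rule a \emph{witness} for $u$. All the constraints are linear in $(u,\sigma,\lambda)$ jointly.

A full net of $\MU_t$ would be exponentially large. However, by rank contraction, only $k-1$ linear functionals of $u$ matter after any given word of the previous block. It is therefore enough to keep one promise for each word and each approximate value of these functionals.

\begin{algorithm}[ht]
\caption{$\Plan(\MF_1,\dots,\MF_B)$}\label{alg:plan}
\begin{algorithmic}[1]
\State Let $\Gamma_{B+1}=\{0\}$.
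\For{$t=B,B-1,\dots,2$}
  \State Let $\Gamma_t=\emptyset$, and define $\MU_t$ by \eqref{eq:U}.
  \For{each $z\in\MZ_L$, each $J\subseteq[O]$ with $|J|<k$, and all integers $(n_j)_{j\in J}$ with $|n_j|\le1/\ep$}
    \State Use a linear program to look for $u\in\MU_t$, with a witness $\lambda$, such that for all $j\in J$,\label{line:cell}
    \Statex \hfill$\big|\ip{u}{\wh y_{t-1,j}(z)}-n_j\Lambda\ep\|\wh y_{t-1,j}(z)\|_1\big|\le\Lambda\ep\|\wh y_{t-1,j}(z)\|_1.$\hfill\mbox{}
    \If{there is such a $u$}
      \State Round each coordinate of $u$ towards zero to a multiple of $\Lambda\ep$.
      \State If the rounded $u$ is not yet in $\Gamma_t$, add it with the rule $\lambda_{t,u}=\lambda$.
    \EndIf
  \EndFor
\EndFor
\State Define $\MU_1$ by \eqref{eq:U}. If it is empty, \Return an arbitrary fixed policy.
\State Find $u^\star\in\MU_1$ maximizing $u^\star(o^\circ)$, with a witness $\lambda_{1,u^\star}$. Let $\Gamma_1=\{u^\star\}$.
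\State \Return the policy that starts at node $u^\star$ and, at node $u$ in block $t$, executes $\lambda_{t,u}$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{\mainalg}\label{alg:main}
\begin{algorithmic}[1]
\State Create initial outer frames $\MF_1,\dots,\MF_B$. Let $\pr_0$ be the probe at step $1$ that always accepts.
\Repeat
  \State Let $\wh\pi=\Plan(\MF_1,\dots,\MF_B)$.
  \State Call $\Imp(\MF_t,\pr_0,\wh\pi)$ for $t=1,\dots,B$, stopping at the first \textsf{changed}.
\Until{all $B$ calls return \textsf{unchanged}}
\State \Return $\wh\pi$.
\end{algorithmic}
\end{algorithm}

\section{Proof outline}

Each change to a frame more than doubles a bounded determinant, so both loops stop after polynomially many rounds. When a loop stops, the last policy tested is \emph{covered}: the state vectors it generates are close to bounded combinations of those stored in the frames. We use this fact twice.

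\textbf{(A)} In \LB, coverage of $\sigma^\star$ yields an explanation that is cheap against $\sigma^\star$. By \eqref{eq:saddle}, $\bc^\star$ is then cheap against every plan. A cheap explanation is accurate, because its local errors are carried forward by the \emph{true} filtering operators, which do not amplify them. Hence the outer frames are accurate.

\textbf{(B)} In \mainalg, accuracy and rank contraction imply that $\MU_t$ contains a representation of the value function of every deterministic policy. In particular $u^\star(o^\circ)\ge V^\star$, however little has been explored. Coverage of $\wh\pi$ then implies that $\wh\pi$ keeps its promise up to an error of $\alpha$.

\subsection{Organization of the proof}

\begin{itemize}
\item Section~\ref{sec:addprelim} records two elementary facts, and Section~\ref{sec:params} fixes the parameters.
\item Section~\ref{sec:spanners} bounds the number of rounds and proves the coverage property (Lemma~\ref{lem:cover}).
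\item Section~\ref{sec:rank} proves Theorem~\ref{thm:rank}. It does not depend on the algorithm.
\item Section~\ref{sec:blockanalysis} carries out step \textbf{(A)}.
\item Section~\ref{sec:mainanalysis} carries out step \textbf{(B)} and proves Theorems~\ref{thm:main} and~\ref{thm:ext}.
\item Section~\ref{sec:related} discusses related work and the origins of our tools.
\end{itemize}

\section{Additional preliminaries}\label{sec:addprelim}

Let $\kappa=\lceil3/\gamma\rceil$.

\begin{lemma}\label{lem:inv}
Every $x\in\R^S$ satisfies $\|x\|_1\le\kappa\|\BO_hx\|_1$. For every $f\in\R^S$ there is $g\in\R^O$ with $\BO_h^\top g=f$ and $\|g\|_\infty\le\kappa\|f\|_\infty$.
\end{lemma}
\begin{proof}
Let $m=\ip{\one}{x}=\ip{\one}{\BO_hx}$, so that $|m|\le\|\BO_hx\|_1$. The vector $x-me_1$ sums to zero, so it is a multiple of a difference of distributions. Hence $\gamma\|x-me_1\|_1\le\|\BO_h(x-me_1)\|_1\le2\|\BO_hx\|_1$, and the first claim follows. By that claim, $\BO_hx\mapsto\ip fx$ is a well-defined functional of norm at most $\kappa\|f\|_\infty$ on a subspace of $(\R^O,\|\cdot\|_1)$. A Hahn--Banach extension gives $g$.
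\end{proof}

We also use the following form of the AM--GM inequality. For every positive semidefinite $F\in\R^{k\times k}$, singular or not,
\begin{equation}\label{eq:amgm}
\inf\big\{\tr(G^\top FG):G\in\R^{k\times k},\ |\det G|=1\big\}=k\,(\det F)^{1/k}.
\end{equation}

\section{Definitions of hyperparameters}\label{sec:params}

For Theorem~\ref{thm:main} we take $(k,\tau)=(\lceil1/\gamma\rceil+1,\gamma/20)$. For the two parts of Theorem~\ref{thm:ext} we take $(k,\tau)=(\lceil4/\mu^2\rceil,\mu/20)$ and $(k,\tau)=(\lceil2/\rho\rceil,\rho/20)$. Theorem~\ref{thm:rank} applies in each case. The remaining parameters are as follows, with $C^\star$ a large universal constant.
\begin{itemize}
\item $\Lambda=\kappa H$ and $K=3\kappa^2O^3$.
\item $\ep=1/\lceil22HO\Lambda K/\alpha\rceil$ and $\eta=15O\Lambda\ep$.
\item $L=\min\{H,\lceil\tau^{-1}\log(2O^{3/2}/\ep)\rceil\}$ and $B=\lceil H/L\rceil$.
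\item $\ep'=\ep/(21\kappa LK)$.
\item $N=\lceil C^\star O^3(\ep')^{-2}\log(A/(\ep'\beta))\rceil$.
\end{itemize}

\section{Barycentric spanners and coverage}\label{sec:spanners}

Let $\ME$ be the event that every call to \Est is accurate, in the sense that on a probe $\pr$ at step $h$ it returns a vector within $\ep'/O$ of $\BO_h\nu^\pr$ in $\ell_1$.

\begin{lemma}\label{lem:count}
In every execution, each frame changes at most $O\log_2(1/\ep')$ times, and \mainalg calls \Est at most $Q$ times, for a fixed number $Q\lesssim ABL^2O^3\log^2(1/\ep')$. Moreover $\Pr(\ME)\ge1-\beta$, and on $\ME$ all inner frames are accurate at all times.
\end{lemma}
\begin{proof}
For a frame with tolerance $\delta\ge\ep'$, the quantity $|\det(\wh x_1,\dots,\wh x_O)|$ starts at $\delta^O$. Each change multiplies it by $|\theta_j|>2$, and by Hadamard's inequality it never exceeds $1$. So the $\wh x_j$ remain a basis, and the first claim holds.

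A call to \LB therefore has at most $LO\log_2(1/\ep')+1$ rounds, each with at most $(L+1)OA$ calls to \Est. The main loop has at most $BO\log_2(1/\ep')+1$ rounds, each with at most $BOA$ direct calls to \Est and at most one call to \LB. This gives the bound on $Q$.

Given the past, a call to \Est takes $N$ independent samples from a distribution on $O+1$ outcomes, one of which is rejection. By the Cauchy--Schwarz and McDiarmid inequalities, the empirical distribution has $\ell_1$ error at most
\[
\sqrt{(O+1)/N}+\sqrt{2\log(Q/\beta)/N}
\]
with probability at least $1-\beta/Q$. Since $Q\le A\cdot\poly(1/\ep')$, this is at most $\ep'/(2O)$ when $C^\star$ is large. Rounding adds at most $\ep'/(2O)$. A union bound gives $\Pr(\ME)\ge1-\beta$.

Finally, a table of length $1$ has $\tn y=\sum_o\max_a\|y(o,a)\|_1$. So on $\ME$, each triple inserted into an inner frame meets the tolerance $\ep'$.
\end{proof}

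The next lemma explains the choice of candidates in \Imp. There are at most $OA$ of them, yet they control every way of splitting the policy's trajectories into classes.

\begin{lemma}[Coverage]\label{lem:cover}
Assume $\ME$. Let $\MF$ be an accurate frame at step $h$ with tolerance $\delta$, and let $W\in\R^{S\times O}$ have columns $\nu^{\pr_j}$. Suppose that $\Imp(\MF,\pr,\pi)$ returns \textsf{unchanged}, where $\pr$ is a probe at step $h_0$. Run $\pr$ and then $\pi$. Let $\Omega$ be any finite-valued function of $(o_{h_0},a_{h_0},\dots,o_{h-1},a_{h-1})$ and the internal randomness of $\pi$, and put
\[
b^\omega(s)=\Pr(\pr\text{ accepts},\ \Omega=\omega,\ s_h=s).
\]
Then there are vectors $c^\omega\in\R^O$ such that
\[
\sum_\omega\|c^\omega\|_1\le K\qquad\text{and}\qquad\sum_\omega\|b^\omega-Wc^\omega\|_1\le K\delta.
\]
\end{lemma}
\begin{proof}
We first write each $b^\omega$ as a linear combination of the candidates' state vectors, so that the absolute values of all the coefficients, over all $\omega$, sum to at most $\kappa O^2$. If $h=h_0$, then $b^\omega=\Pr(\Omega=\omega)\,\nu^\pr$, which is such an expression.

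Suppose $h>h_0$. Let $d$ be the state vector of $\pr\circ_{h-1}\pi$, so that the candidates have state vectors $\nu_{o,a}=\BT_{h-1}(a)D_{h-1}(o)d$. By Lemma~\ref{lem:inv}, for each $s$ there is $g_s$ with $\BO_{h-1}^\top g_s=e_s$ and $\|g_s\|_\infty\le\kappa$. Then $\sum_og_s(o)D_{h-1}(o)=e_se_s^\top$, and so
\[
\sum_og_s(o)\,\nu_{o,a}=d(s)\,\BT_{h-1}(a)e_s.
\]
For $d(s)>0$, let $\varphi(\omega,a|s)$ be the probability that $\Omega=\omega$ and $a_{h-1}=a$, given that $\pr$ accepts and $s_{h-1}=s$. Given $(s_{h-1},a_{h-1})$, the state $s_h$ is independent of $\Omega$ and of acceptance. Therefore
\[
b^\omega=\sum_{s:\,d(s)>0}\ \sum_a\varphi(\omega,a|s)\,d(s)\,\BT_{h-1}(a)e_s
=\sum_{s:\,d(s)>0}\ \sum_{a,o}\varphi(\omega,a|s)\,g_s(o)\,\nu_{o,a}.
\]
Since $\sum_{\omega,a}\varphi(\omega,a|s)=1$, the coefficients have total absolute value at most $\kappa SO\le\kappa O^2$.

Now let $\nu$ be the state vector of any candidate. Its estimate equals $\sum_j\theta_j\wh x_j$ with $\|\theta\|_1\le2O$, because the frame did not change. By $\ME$ and accuracy, $\|\BO_h(\nu-W\theta)\|_1\le(1+2O)\delta$. Lemma~\ref{lem:inv} gives $\|\nu-W\theta\|_1\le3\kappa O\delta$. Substitute $W\theta$ for each $\nu$ in the expressions above. This produces vectors $c^\omega$ with total norm at most $2\kappa O^3\le K$ and total error at most $3\kappa^2O^3\delta=K\delta$.
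\end{proof}

\section{Rank contraction: proof of Theorem~\ref{thm:rank}}\label{sec:rank}

We follow $k$ vectors through the filter at once and track the volume they span. For $V\in\R^{S\times k}$ with rows $v_s^\top$, define
\[
\Phi_k(V)=\inf_{|\det G|=1}\ \sum_{s}\|G^\top v_s\|_2,
\]
where $G$ ranges over $k\times k$ matrices. This is the variational problem behind Lewis's change of density for subspaces of $\ell_1$ \cite{Lew78}. The sum lies between $\|VG\|_F$ and $\sqrt S\,\|VG\|_F$, so \eqref{eq:amgm} gives
\begin{equation}\label{eq:vol}
\sqrt k\,\det(V^\top V)^{1/(2k)}\le\Phi_k(V)\le\sqrt{Sk}\,\det(V^\top V)^{1/(2k)}.
\end{equation}
The triangle inequality, applied for each $G$, shows that transitions cannot increase the potential:
\begin{equation}\label{eq:trans}
\Phi_k(TV)\le\Phi_k(V)\qquad\text{for every column-stochastic }T.
\end{equation}
The main point is that observations decrease it by a definite factor.

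\begin{lemma}\label{lem:decay}
Under any of the hypotheses (a)--(c) of Theorem~\ref{thm:rank}, all $h$ and all $V\in\R^{S\times k}$ satisfy
\[
\sum_o\Phi_k(D_h(o)V)\le(1-\tau)\,\Phi_k(V).
\]
\end{lemma}
\begin{proof}
We drop the index $h$. If $V$ has rank less than $k$, both sides vanish by \eqref{eq:vol}. So assume that $V$ has rank $k$.

\paragraph{Step 1: normalization.} The infimum defining $\Phi_k(V)$ is attained, since the objective is at least $\sv_k(V)\|G\|_F$. Multiplying $V$ on the right by a matrix of determinant $\pm1$ changes neither side of the claim, and both sides are homogeneous. We may thus assume that $G=I$ is optimal and that $\Phi_k(V)=1$. Write $v_s=b(s)\bar v_s$, where $b$ is a distribution and each $\bar v_s$ is a unit vector. For a symmetric traceless $X$, the matrix $e^{tX}$ has determinant $1$. Differentiating the objective at $t=0$ gives $\sum_sb(s)\,\bar v_s^\top X\bar v_s=0$. As this holds for all such $X$,
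\begin{equation}\label{eq:iso}
\sum_sb(s)\,\bar v_s\bar v_s^\top=I/k.
\end{equation}
Let $p=\BO b$. An observation with $p(o)=0$ has $D(o)V=0$, and we ignore it. For the others, define
\[
F_o=\frac k{p(o)}\sum_s\BO(o|s)\,b(s)\,\bar v_s\bar v_s^\top,\qquad m_o=\|F_o-I\|_F,\qquad m=\sum_op(o)\,m_o.
\]
Each $F_o$ is positive semidefinite with trace $k$. Hence $m_o^2=\|F_o\|_F^2-k\le k^2$.

\paragraph{Step 2: the decrease is governed by $m$.} For every $G$, Cauchy--Schwarz gives
\[
\sum_s\BO(o|s)b(s)\|G^\top\bar v_s\|_2\le p(o)\sqrt{\tr(G^\top F_oG)/k}.
\]
By \eqref{eq:amgm}, it follows that $\Phi_k(D(o)V)\le p(o)(\det F_o)^{1/(2k)}$.

Let $\psi(x)=x^2/(1+x)$, which is convex and increasing on $[0,\infty)$. Write the eigenvalues of $F_o$ as $1+x_i$, so that $\sum_ix_i=0$ and $\sum_ix_i^2=m_o^2$. For $x>-1$ we have $x-\log(1+x)=\int_0^x\frac{t\,dt}{1+t}\ge\frac{x^2}{2(1+|x|)}$. Summing over $i$ and using $|x_i|\le m_o$ gives $\det F_o\le e^{-\psi(m_o)/2}$. This bound also holds when $F_o$ is singular. Next, $\psi(m_o)/(4k)\le1/4$, and $e^{-y}\le1-7y/8$ for $y\in[0,1/4]$. Jensen's inequality now yields
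\begin{equation}\label{eq:mdecay}
\sum_o\Phi_k(D(o)V)\le\sum_op(o)\,e^{-\psi(m_o)/(4k)}\le1-\frac{7\,\psi(m)}{32k}.
\end{equation}

\paragraph{Step 3: $m$ is large.} Assume (a). For a symmetric traceless $X$, define $x\in\R^S$ by
\[
x(s)=b(s)\,\bar v_s^\top X\bar v_s=b(s)\,\ip{\bar v_s\bar v_s^\top-I/k}{X}.
\]
This vector sums to zero by \eqref{eq:iso}, and $(\BO x)(o)=\frac{p(o)}k\ip{F_o-I}{X}$. Observability therefore gives
\[
\frac1k\sum_op(o)\,|\ip{F_o-I}{X}|\ge\gamma\sum_sb(s)\,|\ip{\bar v_s\bar v_s^\top-I/k}{X}|.
\]
Let $X$ be a standard Gaussian in the Euclidean space of symmetric traceless matrices. Then $\E|\ip YX|=\sqrt{2/\pi}\,\|Y\|_F$ for every $Y$ in that space. Since $\|\bar v_s\bar v_s^\top-I/k\|_F=\sqrt{1-1/k}\ge1/\sqrt2$, taking expectations gives $m\ge\gamma k/\sqrt2$. Hence
\[
\frac{7\,\psi(m)}{32k}\ge\frac{7\gamma^2k}{64(1+\gamma k)}\ge\tau.
\]

Assume (b). The matrices $\bar v_s\bar v_s^\top$ have unit Frobenius norm and nonnegative pairwise inner products. So $p(o)\|F_o\|_F/k$ is at least the Euclidean norm of row $o$ of $\BO\diag(b)$. The sum of the row norms of a matrix is at least its nuclear norm, and the nuclear norm of $\BO\diag(b)$ is at least $\mu\|b\|_1=\mu$. Thus $m\ge k\mu-\|I\|_F=k\mu-\sqrt k\ge k\mu/2\ge1$.

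Assume (c). The largest eigenvalue of $p(o)F_o/k$ is at least $\max_s\BO(o|s)b(s)$, which is at least $\sum_s\mathbb D(s|o)\BO(o|s)b(s)$. Summing over $o$ gives $m\ge k\rho-1\ge k\rho/2\ge1$.

In the last two cases $\psi(m)\ge m/2$. So the decrease in \eqref{eq:mdecay} is at least $7\mu/128$ or $7\rho/128$, respectively, and this exceeds $\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
Fix $V$ and a word $w$ with $|w|<L$. By \eqref{eq:trans}, the plan constraints and Lemma~\ref{lem:decay},
\[
\sum_{o,a}\sigma(woa)\,\Phi_k(M_h(woa)V)\le(1-\tau)\,\sigma(w)\,\Phi_k(M_h(w)V).
\]
By induction on the length,
\begin{equation}\label{eq:iter}
\sum_{z\in\MZ_L}\sigma(z)\,\Phi_k(M_h(z)V)\le e^{-\tau L}\,\Phi_k(V).
\end{equation}
The theorem is trivial for $k>S$, so assume $k\le S$. Let $V$ have independent standard Gaussian entries. Taking $G=I$ shows that $\E\,\Phi_k(V)\le S\sqrt k$.

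For a fixed $M\in\R^{S\times S}$, let $P\in\R^{S\times k}$ consist of its top $k$ right singular vectors. Then $M^\top M\succeq\sv_k(M)^2PP^\top$, so \eqref{eq:vol} gives
\[
\Phi_k(MV)\ge\sqrt k\,\sv_k(M)\,|\det(P^\top V)|^{1/k}.
\]
The matrix $P^\top V$ is a standard $k\times k$ Gaussian. By Gram--Schmidt, its absolute determinant is a product of $k$ chi variables. Each of them stochastically dominates $|g|$, where $g\sim\mathcal N(0,1)$. Since $\E\log|g|=-0.635\ldots>-\log2$, Jensen's inequality gives $\E|\det(P^\top V)|^{1/k}\ge1/2$. Taking expectations in \eqref{eq:iter} finishes the proof.
\end{proof}

The algorithm does not use the next corollary. It strengthens both belief contraction theorems of \cite{GMR22a}, which need either $\gamma^{-4}$ in place of $\gamma^{-2}$ or an extra logarithmic factor. That paper also shows that the power $\gamma^{-2}$ is necessary.

\begin{corollary}[Belief contraction at the optimal rate]\label{cor:belief}
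Let $b,b'$ be state distributions with $b'\ge\phi b$ entrywise, where $\phi>0$. Draw $s_h\sim b$, play any plan for $L$ steps, and let $z$ be the resulting word. Then
\[
\E\left\|\frac{M_h(z)b}{\|M_h(z)b\|_1}-\frac{M_h(z)b'}{\|M_h(z)b'\|_1}\right\|_1\le\sqrt{8/\phi}\;e^{-\gamma^2L/15}.
\]
\end{corollary}
\begin{proof}
Fix $z$ with $x=M_h(z)b\ne0$. Let $x'=M_h(z)b'$, and let $d_z\le2$ be the distance inside the expectation. A $2\times2$ determinant is at most the product of its row norms, and its absolute value is unchanged by any $G$ with $|\det G|=1$. Hence
\[
\Phi_2([x\ x'])^2\ge\sum_{s,s'}|x(s)x'(s')-x(s')x'(s)|\ge\|x\|_1\|x'\|_1\,d_z\ge\frac\phi2\,\|x\|_1^2\,d_z^2.
\]
The word $z$ has probability $\sigma(z)\|x\|_1$. Now apply \eqref{eq:iter} with $k=2$, $\tau=\gamma^2/15$ and $V=[b\ b']$, for which $\Phi_2(V)\le2$.
\end{proof}

Taking the last transition to be the identity gives the same bound for the posterior just after an observation, which is the form used in \cite{GMR22a,GMR22b}.

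\section{Analysis of \LB (Algorithm~\ref{alg:block})}\label{sec:blockanalysis}

\begin{lemma}\label{lem:block}
The table $\wh y$ returned by $\LB(\pr)$ vanishes on unseen words. On $\ME$, it satisfies $\tn{\wh y-y^\pr}\le\ep$. Consequently, on $\ME$ all outer frames are accurate at all times.
\end{lemma}
\begin{proof}
We use the notation of Section~\ref{sec:block} for the final round.

First consider line~\ref{line:zero}. If $woa$ is unseen, then either $w$ is unseen or $o$ has never occurred at step $h+|w|$. In the first case $c^\star_w=0$ after that line, and in the second case $\wh Y_{|w|}(o,a)=0$. Either way $q_{\bc^\star}(woa)=0$, which proves the first claim. The line thus sets to zero the terms of \eqref{eq:cost} indexed by unseen words. It leaves the other terms alone, because prefixes of seen words are seen. So \eqref{eq:saddle} still holds afterwards.

Now assume $\ME$, so that the inner frames are accurate. Write $\nu=\nu^\pr$, and let $W_i$ be the matrix with columns $\nu^{\pr_{i,j}}$.

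\paragraph{Step 1: passing to the latent space.} Fix any explanation $\bc$ and any plan $\sigma$. Define latent counterparts of the predictions by
\[
\xi(\emptyset)=\nu,\qquad\xi(woa)=M_{h+|w|}(oa)\,W_{|w|}c_w,
\]
and put
\begin{align*}
\mathsf C&=\sum_{|w|<L}\sigma(w)\|c_w\|_1, &
\mathsf P&=\sum_{|w|<L}\sigma(w)\|q_\bc(w)-\wh X_{|w|}c_w\|_1,\\
\mathsf E&=\sum_{|w|\le L}\sigma(w)\|q_\bc(w)-\BO_{h+|w|}\xi(w)\|_1, &
\mathsf Q&=\sum_{|w|<L}\sigma(w)\|\xi(w)-W_{|w|}c_w\|_1.
\end{align*}
Thus $\cost(\bc,\sigma)=\mathsf P+\ep'\mathsf C$. For $|w|=i<L$,
\[
q_\bc(woa)-\BO_{h+i+1}\xi(woa)=\sum_jc_w(j)\big(\wh y_{i,j}(o,a)-y^{\pr_{i,j}}(o,a)\big).
\]
If $\sigma(w)>0$, the ratios $\sigma(woa)/\sigma(w)$ define a plan of length $1$. So the children of $w$ contribute at most $\ep'\sigma(w)\|c_w\|_1$ to $\mathsf E$. The empty word contributes at most $\ep'$. We also have $\|\wh X_ic-\BO_{h+i}W_ic\|_1\le\ep'\|c\|_1$ for all $c$. The triangle inequality and Lemma~\ref{lem:inv} now give
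\begin{equation}\label{eq:PQ}
\mathsf E\le\ep'+\ep'\mathsf C,\qquad
\mathsf P\le\mathsf Q+\ep'+2\ep'\mathsf C,\qquad
\mathsf Q\le\kappa(\mathsf P+\ep'+2\ep'\mathsf C).
\end{equation}

\paragraph{Step 2: cheap explanations are accurate.} For $z\in\MZ_L$, the definition of $\xi$ gives the telescoping identity
\[
M_h(z)\nu-\xi(z)=\sum_{z=ww',\ |w|<L}M_{h+|w|}(w')\big(\xi(w)-W_{|w|}c_w\big).
\]
By \eqref{eq:nonexp}, it follows that $\sum_z\sigma(z)\|M_h(z)\nu-\xi(z)\|_1\le\mathsf Q$. Together with \eqref{eq:PQ}, this yields
\begin{equation}\label{eq:sound}
\sum_{z\in\MZ_L}\sigma(z)\|q_\bc(z)-y^\pr(z)\|_1\le\mathsf Q+\mathsf E\le3\kappa\big(\cost(\bc,\sigma)+\ep'\big).
\end{equation}

\paragraph{Step 3: some explanation is cheap against $\sigma^\star$.} For each $i<L$, apply Lemma~\ref{lem:cover} to the frame at step $h+i$, with $\pi=\sigma^\star$ and with $\Omega$ the word of length $i$ read from step $h$. Then $b^w=\sigma^\star(w)M_h(w)\nu$. Define $c_w=c^w/\sigma^\star(w)$ when $\sigma^\star(w)>0$, and $c_w=0$ otherwise. For this $\bc$ and for $\sigma=\sigma^\star$, we get $\mathsf C\le LK$ and
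\[
\sum_{w\in\MZ_i}\sigma^\star(w)\|M_h(w)\nu-W_ic_w\|_1\le K\ep'\qquad(0\le i<L).
\]
Advancing one step with \eqref{eq:nonexp}, and recalling that $\xi(\emptyset)=\nu$, we also get
\[
\sum_{w\in\MZ_i}\sigma^\star(w)\|M_h(w)\nu-\xi(w)\|_1\le K\ep'\qquad(0\le i\le L).
\]
Hence $\mathsf Q\le2LK\ep'$. By \eqref{eq:PQ}, $\cost(\bc,\sigma^\star)\le\mathsf Q+\ep'+3\ep'\mathsf C\le6LK\ep'$.

It now follows from \eqref{eq:saddle} that $\cost(\bc^\star,\sigma)\le6LK\ep'$ for every plan $\sigma$. Applying \eqref{eq:sound} to $\bc^\star$ gives $\tn{\wh y-y^\pr}\le21\kappa LK\ep'=\ep$.
\end{proof}

\section{Analysis of \mainalg (Algorithm~\ref{alg:main})}\label{sec:mainanalysis}

The three lemmas of this section assume $\ME$, so the outer frames are accurate. Write $\nu_{t,j}$ and $y_{t,j}$ for the state vector and the true table of $\pr_{t,j}$. For $u\in[-\Lambda,\Lambda]^O$ and a rule $\lambda$ for block $t$, the \emph{latent Bellman residual} is
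\[
\Delta_t(u,\lambda)=\BO_{h_t}^\top u-\sum_{z,u'}\lambda(z,u')\,M_{h_t}(z)^\top\BO_{h_{t+1}}^\top\big(r_t(z)\one+u'\big)\ \in\R^S.
\]

\begin{lemma}\label{lem:res}
We have $\|\Delta_t(u,\lambda)\|_\infty\le3\Lambda$. For every $j$, we have $\big|\res_{t,j}(u,\lambda)-\ip{\Delta_t(u,\lambda)}{\nu_{t,j}}\big|\le3\Lambda\ep$.
\end{lemma}
\begin{proof}
Since $r_t(z)\le L\le\Lambda$, we have $\|r_t(z)\one+u'\|_\infty\le2\Lambda$. By \eqref{eq:nonexp}, $|\ip{\Delta_t(u,\lambda)}{x}|\le3\Lambda\|x\|_1$ for all $x$, which is the first claim. Next, $\ip{\Delta_t(u,\lambda)}{\nu_{t,j}}$ is obtained from $\res_{t,j}(u,\lambda)$ by replacing $\wh x_{t,j}$ with $\BO_{h_t}\nu_{t,j}$ and $\wh y_{t,j}$ with $y_{t,j}$. These replacements change it by at most $\Lambda\ep$ and $2\Lambda\ep$.
\end{proof}

The next lemma is the only place where rank contraction is used. The errors from discretizing do not accumulate over blocks, because the slack $\eta$ absorbs them in each block.

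\begin{lemma}[Optimism]\label{lem:opt}
In every call to \Plan, the set $\MU_1$ is nonempty and $u^\star(o^\circ)\ge V^\star$.
\end{lemma}
\begin{proof}
Let $\pi$ be a deterministic policy starting at step $h_t$. Let $f^\pi(s)\in[0,H]$ be its expected reward from step $h_t$ onward, given $s_{h_t}=s$. A \emph{lift} of $\pi$ is a vector $u\in[-\Lambda,\Lambda]^O$ with $\BO_{h_t}^\top u=f^\pi$. Lifts exist by Lemma~\ref{lem:inv}. We show by downward induction on $t$ that every lift of every such $\pi$ lies in $\MU_t$. This proves the lemma, since a lift $u$ of an optimal policy has $u(o^\circ)=f^\pi(s^\circ)=V^\star$.

Fix $\pi$ and a lift $u$. Let $\sigma$ be the plan that $\pi$ plays in block $t$, and let $\pi_z$ be its continuation after the word $z$. If $t<B$, let $u_z$ be a lift of $\pi_z$; it lies in $\MU_{t+1}$ by induction. If $t=B$, no reward remains after the block, and we take $u_z=0$. Since $\BO_{h_{t+1}}^\top\one=\one$, the Bellman equation for $\pi$ reads
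\begin{equation}\label{eq:bellman}
\BO_{h_t}^\top u=\sum_z\sigma(z)\,M_{h_t}(z)^\top\BO_{h_{t+1}}^\top\big(r_t(z)\one+u_z\big).
\end{equation}
For $t=B$, the rule $\lambda(z,0)=\sigma(z)$ thus has $\Delta_B(u,\lambda)=0$, and $u\in\MU_B$ by Lemma~\ref{lem:res}.

Let $t<B$. Then $L<H$, so $2S^{3/2}e^{-\tau L}\le\ep$ by the choice of $L$. We drop the index $t$ from $\nu_{t,j}$, $y_{t,j}$ and $\wh y_{t,j}$. Let $M'(z)$ be a matrix of rank less than $k$ at spectral distance $\sv_k(M_{h_t}(z))$ from $M_{h_t}(z)$, and put $y'_j(z)=\BO_{h_{t+1}}M'(z)\nu_j$. Since $\|\nu_j\|_2\le1$, we have $\|y'_j(z)-y_j(z)\|_1\le\sqrt S\,\sv_k(M_{h_t}(z))$. Theorem~\ref{thm:rank} and accuracy give, for every $j$,
\begin{equation}\label{eq:three}
\sum_z\sigma(z)\|y'_j(z)-y_j(z)\|_1\le\ep,\qquad
\sum_z\sigma(z)\|y'_j(z)-\wh y_j(z)\|_1\le2\ep,\qquad
\sum_z\sigma(z)\|\wh y_j(z)\|_1\le2.
\end{equation}

Fix $z$. The vectors $y'_1(z),\dots,y'_O(z)$ span a space of dimension less than $k$. Choose among them a basis of maximum volume, with index set $J_z$. By Cramer's rule, every $y'_i(z)$ is a combination of this basis with coefficients in $[-1,1]$.

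Consider the construction of $\Gamma_{t+1}$ for the pair $(z,J_z)$. The vector $u_z\in\MU_{t+1}$ satisfies the constraints of line~\ref{line:cell} for some choice of the integers $n_j$. For that choice the linear program is feasible. Let $u'_z\in\Gamma_{t+1}$ be the rounded solution, and put $g_z=u_z-u'_z$. Then $\|g_z\|_\infty\le2\Lambda$. Adding the width of the constraint to the rounding error gives
\[
|\ip{g_z}{\wh y_j(z)}|\le3\Lambda\ep\,\|\wh y_j(z)\|_1\qquad(j\in J_z).
\]
Consequently, for every $i\in[O]$,
\[
|\ip{g_z}{y'_i(z)}|\le\sum_{j\in J_z}|\ip{g_z}{y'_j(z)}|
\le\sum_{j=1}^O\Big(3\Lambda\ep\|\wh y_j(z)\|_1+2\Lambda\|y'_j(z)-\wh y_j(z)\|_1\Big).
\]
Let $\lambda$ be the rule that plays $\sigma$ and moves to $u'_z$ after $z$. By \eqref{eq:bellman} and \eqref{eq:three},
\[
|\ip{\Delta_t(u,\lambda)}{\nu_i}|=\Big|\sum_z\sigma(z)\ip{g_z}{y_i(z)}\Big|\le2\Lambda\ep+10\,O\Lambda\ep.
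\]
Lemma~\ref{lem:res} now gives $|\res_{t,i}(u,\lambda)|\le(10\,O+5)\Lambda\ep\le\eta$ for all $i$. So $u\in\MU_t$.
\end{proof}

\begin{lemma}[The promise is kept]\label{lem:kept}
In the final round of \mainalg, $V^{\wh\pi}\ge u^\star(o^\circ)-\alpha$.
\end{lemma}
\begin{proof}
For $u\in\Gamma_t$, write $\Delta_{t,u}=\Delta_t(u,\lambda_{t,u})$. Rounding a promise changes each $\res_{t,j}$ by at most $\Lambda\ep$, since $\|\wh x_{t,j}\|_1\le1$. By Lemma~\ref{lem:res},
\begin{equation}\label{eq:small}
|\ip{\Delta_{t,u}}{\nu_{t,j}}|\le\eta+4\Lambda\ep\le19\,O\Lambda\ep\qquad\text{for all }j.
\end{equation}
Let $b_t^u(s)$ be the probability that $\wh\pi$ starts block $t$ at node $u$ with $s_{h_t}=s$, and let
\[
\Psi_t=\sum_{u\in\Gamma_t}\ip{u}{\BO_{h_t}b_t^u}.
\]
Then $\Psi_1=u^\star(o^\circ)$ and $\Psi_{B+1}=0$. Also $b_{t+1}^{u'}=\sum_{u,z}\lambda_{t,u}(z,u')M_{h_t}(z)b_t^u$. The definition of $\Delta_t$ therefore gives
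\[
\Psi_t-\E^{\wh\pi}[\text{reward in block }t]-\Psi_{t+1}=\sum_{u\in\Gamma_t}\ip{\Delta_{t,u}}{b_t^u}.
\]
No frame changed in the final round. Apply Lemma~\ref{lem:cover} to $\MF_t$, with $\Omega$ the node at the start of block $t$, and let $W$ and $c^u$ be as in that lemma. By \eqref{eq:small} and Lemma~\ref{lem:res}, the right-hand side is at most
\[
19\,O\Lambda\ep\sum_u\|c^u\|_1+3\Lambda\sum_u\|b_t^u-Wc^u\|_1\le22\,O\Lambda K\ep\le\alpha/H.
\]
Summing over the $B\le H$ blocks proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:ext}]
The event $\ME$ has probability at least $1-\beta$ by Lemma~\ref{lem:count}. On this event, Lemmas~\ref{lem:opt} and~\ref{lem:kept} give $V^{\wh\pi}\ge V^\star-\alpha$.

The algorithm uses at most $QN$ episodes. Our parameters satisfy $1/\ep\lesssim\kappa^3H^2O^4/\alpha$ and $1/\ep'\lesssim\kappa^6LH^2O^7/\alpha$. Up to powers of $\log(AHO/(\alpha\gamma))$, the product $QN$ is therefore at most
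\[
ABL^2O^6(\ep')^{-2}\log(1/\beta)\lesssim ABL^4H^4O^{20}\kappa^{12}\alpha^{-2}\log(1/\beta).
\]
The sample bound follows from $BL^4\le2H^4$.

We turn to the running time. There are at most $(4O/\ep)^k$ pairs $(J,(n_j)_{j\in J})$ in Algorithm~\ref{alg:plan}. Define
\[
Z=(OA)^L(4O/\ep)^k\quad\text{if }B\ge2,\qquad Z=(OA)^L\quad\text{if }B=1.
\]
Then $|\Gamma_t|\le Z$ for all $t$, and a call to \Plan solves at most $BZ$ linear programs. Each linear program in the algorithm has $\poly(Z)$ variables and constraints.

Bit lengths do not compound. The programs in \LB are built from the parameters and rounded frequencies only. The programs in \Plan use, in addition, rewards, outputs of \LB and rounded nodes, but never the unrounded solution of another program in \Plan. So every program is solved in time polynomial in $Z$, $H$ and $\log(1/\ep')$.

Each probe runs at most one controller, at most one plan and at most two single-step extensions, so an episode also takes time polynomial in these quantities. By Lemma~\ref{lem:count}, the total time is
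\[
\poly(Z,H,1/\alpha,1/\gamma)\cdot\log(1/\beta).
\]
Furthermore,
\begin{equation}\label{eq:size}
\log Z\lesssim\Big(\frac{\log(OA)}\tau+k\Big)\log\frac{HO}{\alpha\gamma}.
\end{equation}
Substituting the values of $(k,\tau)$ proves Theorem~\ref{thm:ext}. For Theorem~\ref{thm:main} there are two cases. If $\gamma\ge1/H$, then \eqref{eq:size} gives $\log Z\lesssim\log(OA)\log(HO/\alpha)/\gamma$. If $\gamma<1/H$, then $L=H$ and $B=1$, so $\log Z\le\log(OA)/\gamma$. In both cases the factor $\poly(H,1/\alpha,1/\gamma)$ is absorbed into the constant $C$.
\end{proof}

\section{Additional related work}\label{sec:related}

\paragraph{Learning observable POMDPs.}
The closest work is \cite{GMR22b}, from which we take the problem and the idea of exploring a POMDP with barycentric spanners of observation distributions. That algorithm estimates a separate transition law for each window of recent history, so its sample complexity is quasipolynomial. Polynomial sample bounds with intractable optimization were proved in \cite{JKKL20,LCSJ22}. The candidates in Algorithm~\ref{alg:improve} use the previous observation to separate latent states. This device comes from spectral learning \cite{HKZ12}, and \cite{JKKL20} used it for exploration.

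\paragraph{Planning and filter stability.}
The planner of \cite{GMR22a} remembers only a window. The planner of \cite{DJS26} remembers a window together with a discretized low-dimensional summary of the earlier past, and in this respect it anticipates ours. Its summary is the posterior on the time of the last successful decoding. It runs in time $(AOSH/\alpha)^{O(\log(H/\alpha)/\rho)}$, and observability gives $\rho\gtrsim\gamma^2$. Our summary comes from singular vectors, which is what permits the exponent $1/\gamma$. Their planner does not need observability, and its exponent contains no $\log O$, so it can be faster when $O$ is superpolynomial in $H/\alpha$. The link between filter stability and the top two Lyapunov exponents, through exterior products, is classical \cite{AZ97,CL09}. Theorem~\ref{thm:rank} can be viewed as a finite-time bound on the higher exponents that holds for arbitrary controlled transitions.

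\paragraph{Optimism and convex programs.}
Optimism over value functions with small Bellman residuals appears in \cite{JKALS17,ZLKB20}. For POMDPs, \cite{USLKS22} combines it with a representation of latent values as functions of observations, which is what we call a lift. These algorithms are not computationally efficient. Planning with value vectors goes back to \cite{SS73}, and the use of promised continuation values as states is familiar from repeated games \cite{APS90}. In the uncontrolled setting, with query access to a low-rank sequence model, \cite{LM24,GLS25} use convex programs that keep coefficients bounded in order to stop errors from compounding. The explanations in \LB follow that idea. We add the game against a plan, whose saddle point either certifies the estimates for all plans or supplies a plan to explore with.

\begin{thebibliography}{USLKS22}

\bibitem[AK08]{AK08} B.~Awerbuch and R.~Kleinberg. Online linear optimization and adaptive routing. \emph{Journal of Computer and System Sciences}, 74(1), 2008.

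\bibitem[APS90]{APS90} D.~Abreu, D.~Pearce and E.~Stacchetti. Toward a theory of discounted repeated games with imperfect monitoring. \emph{Econometrica}, 58(5), 1990.

\bibitem[AZ97]{AZ97} R.~Atar and O.~Zeitouni. Lyapunov exponents for finite state nonlinear filtering. \emph{SIAM Journal on Control and Optimization}, 35(1), 1997.

\bibitem[CL09]{CL09} P.~Collet and F.~Leonardi. Loss of memory of hidden Markov models and Lyapunov exponents. arXiv:0908.0077, 2009.

\bibitem[CLOZ24]{CLOZ24} Y.~Cai, X.~Liu, A.~Oikonomou and K.~Zhang. Provable partially observable reinforcement learning with privileged information. \emph{NeurIPS}, 2024. arXiv:2412.00985.

\bibitem[DJS26]{DJS26} O.~Dobson, V.~Jog and C.~H.~M.~Shiu. Quasipolynomial-time planning for decodable POMDPs. arXiv:2611.09778, 2026.

\bibitem[EKM07]{EKM07} E.~Even-Dar, S.~Kakade and Y.~Mansour. The value of observation for monitoring dynamic systems. \emph{IJCAI}, 2007.

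\bibitem[GLS25]{GLS25} N.~Golowich, A.~Liu and A.~Shetty. Provably learning from modern language models via low logit rank. arXiv:2512.09892, 2025.

\bibitem[GMR22a]{GMR22a} N.~Golowich, A.~Moitra and D.~Rohatgi. Planning in observable POMDPs in quasipolynomial time. arXiv:2201.04735, 2022.

\bibitem[GMR22b]{GMR22b} N.~Golowich, A.~Moitra and D.~Rohatgi. Learning in observable POMDPs, without computationally intractable oracles. \emph{NeurIPS}, 2022. arXiv:2206.03446.

\bibitem[HKZ12]{HKZ12} D.~Hsu, S.~Kakade and T.~Zhang. A spectral algorithm for learning hidden Markov models. \emph{Journal of Computer and System Sciences}, 78(5), 2012.

\bibitem[JKALS17]{JKALS17} N.~Jiang, A.~Krishnamurthy, A.~Agarwal, J.~Langford and R.~Schapire. Contextual decision processes with low Bellman rank are PAC-learnable. \emph{ICML}, 2017.

\bibitem[JKKL20]{JKKL20} C.~Jin, S.~Kakade, A.~Krishnamurthy and Q.~Liu. Sample-efficient reinforcement learning of undercomplete POMDPs. \emph{NeurIPS}, 2020. arXiv:2006.12484.

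\bibitem[KAL16]{KAL16} A.~Krishnamurthy, A.~Agarwal and J.~Langford. PAC reinforcement learning with rich observations. \emph{NeurIPS}, 2016.

\bibitem[KMvS96]{KMvS96} D.~Koller, N.~Megiddo and B.~von Stengel. Efficient computation of equilibria for extensive two-person games. \emph{Games and Economic Behavior}, 14(2), 1996.

\bibitem[LCSJ22]{LCSJ22} Q.~Liu, A.~Chung, C.~Szepesv\'ari and C.~Jin. When is partially observable reinforcement learning not scary? \emph{COLT}, 2022. arXiv:2204.08967.

\bibitem[Lew78]{Lew78} D.~R.~Lewis. Finite dimensional subspaces of $L_p$. \emph{Studia Mathematica}, 63(2), 1978.

\bibitem[LM24]{LM24} A.~Liu and A.~Moitra. Model stealing for any low-rank language model. arXiv:2411.07536, 2024.

\bibitem[PT87]{PT87} C.~Papadimitriou and J.~Tsitsiklis. The complexity of Markov decision processes. \emph{Mathematics of Operations Research}, 12(3), 1987.

\bibitem[SS73]{SS73} R.~Smallwood and E.~Sondik. The optimal control of partially observable Markov processes over a finite horizon. \emph{Operations Research}, 21(5), 1973.

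\bibitem[USLKS22]{USLKS22} M.~Uehara, A.~Sekhari, J.~D.~Lee, N.~Kallus and W.~Sun. Provably efficient reinforcement learning in partially observable dynamical systems. \emph{NeurIPS}, 2022.

\bibitem[ZLKB20]{ZLKB20} A.~Zanette, A.~Lazaric, M.~Kochenderfer and E.~Brunskill. Learning near optimal policies with low inherent Bellman error. \emph{ICML}, 2020.

\end{thebibliography}
\end{document}
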